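# Splitting the Industry at the Median: Efficient R&D Networks and the Productivity Puzzle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which R&D network maximizes welfare, among all networks, in the linear Cournot model of Goyal and Moraga-González (2001) with the heterogeneous productivities of Heydari, Kanik and Montoya-Blandón (2025). The number of firms $n\ge4$ is even, and the R&D cost coefficient $\phi$ is at least $5(n+1)/3$. In the *median network*, the more productive half of the industry forms one alliance and the other half forms its rival. For arbitrary productivities bounded away from zero, with a spread large relative to $n^{-1/2}$, every efficient network converges to the median network in a productivity-weighted distance if either $\phi/n$ grows or the spread shrinks. Two cases are solved exactly. With identical firms, the efficient networks are the regular networks of degree $n/2$. With two equally numerous types, the median network is the unique efficient network whenever $\phi$ is below a threshold of order $n^2$ that depends on the productivity gap. Finally, licensing two alliances of equal size implements the median network without information on productivities, and makes welfare increasing in every firm's productivity. A cap on partnerships also implements it when there are many firms of two equally numerous, sufficiently distinct types.

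## 1 Introduction

R&D alliances spread knowledge, but a firm that shares its discoveries with its competitors has less reason to make them. Goyal and Moraga-González (2001) formalized this trade-off. They showed that the complete network is pairwise stable, although welfare among regular networks peaks at an intermediate degree.

Heydari, Kanik and Montoya-Blandón (2025), henceforth HKM, let R&D productivity differ across firms and found an *R&D productivity puzzle*. In their two-type simulations, the positive assortative (PA) network, where firms link only within their type, yields more welfare than the complete network. A productivity gain can lower welfare by destabilizing the PA network or by making its high-type component too large. They also observe that PA outperforms the average random network of the same density when the types are about equally numerous.

These findings leave two questions open. What is the best R&D network? And can a regulator who does not observe productivities bring it about? This paper addresses both for an even number of firms, under a lower bound on R&D costs that is weaker than HKM's once $n\ge26$.

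First, we show that assortative structure is a property of the optimum, even when there are no types to sort. Consider any productivity profile bounded away from zero whose spread is large relative to $n^{-1/2}$. If R&D is costly relative to $n$, or if the spread is small, every efficient network is close to two disjoint cliques separated at the median (Theorem 1). Closeness is measured by a distance that discounts firms near the median. We also obtain maximal welfare to second order in the spread.

Second, we solve two cases exactly (Theorem 2). With identical firms, a network is efficient if and only if every firm has $n/2$ partners. With many firms of two equally numerous types, PA is the unique maximizer among all $2^{n(n-1)/2}$ networks, for R&D costs from order $n$ up to a gap-dependent threshold of order $n^2$.

Third, we give two rules that use no information on productivities. Licensing two alliances of equal size yields the median network for every profile (Proposition 3). Welfare then rises with every firm's productivity, and for $n\ge14$ it captures at least three quarters of the largest attainable gain from R&D. A cap on the number of partners leaves link formation decentralized. If no productivity is very small, stable networks under the cap differ from the median network by an amount controlled by the number of firms near the median (Theorem 3). With many firms of two equally numerous and sufficiently distinct types, the cap removes the puzzle (Corollary 2).

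To our knowledge, earlier welfare results for this model concern regular networks (Goyal and Moraga-González, 2001; Alghamdi, 2017), very small industries, or HKM's simulations. In neighboring models, efficient networks are typically concentrated or nested (Westbrock, 2010; Belhaj et al., 2016). The answer differs here because well-connected firms cut their effort. Greenlee (2005) studies the formation of research-sharing ventures, and Sadler and Golub (2022) derive ordered cliques as stable outcomes of network games.

Several of our ingredients have precedents. Salant and Shaffer (1999) stress the welfare value of cost dispersion in Cournot markets. One step in Theorem 1 is a discrete version of the $2\times2$ checkerboard example of Korman and McCann (2015). Lemma 1 starts from an adjoint identity like the performance-difference identity of Kakade and Langford (2002). Section 4 builds on top coalitions (Banerjee et al., 2001) and on stratification in matching under a common ranking (Gai et al., 2007), although our ranking is endogenous.

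Section 2 presents the model, Section 3 studies efficient networks, Section 4 turns to implementation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

There are $n=2h\ge4$ firms with productivities $1=\theta_1\ge\dots\ge\theta_n>0$. Write $N=n+1$. The game has three stages.

1. **Network Formation.** An undirected network forms, with adjacency matrix $G$ and degrees $d_i$.
2. **R&D Investment.** Firm $i$ chooses effort $e_i$ at cost $\phi e_i^2$. Its marginal cost becomes $\bar c-\theta_ie_i-\sum_jG_{ij}\theta_je_j$.
3. **Product Market Competition.** Firms choose outputs $q_i$ under inverse demand $\alpha-\sum_iq_i$, where $\alpha>\bar c$.

As in HKM, the last two stages are solved using the interior Cournot formulas. Efforts and outputs are proportional to $\alpha-\bar c$, so we set $\alpha-\bar c=N$. Define

$$A_i=\frac{N\theta_i^2}{\phi},\qquad \kappa=A_1,\qquad m=A_n,\qquad \Delta=1-\theta_n^2,\qquad \tau=\kappa-m=\frac{N\Delta}{\phi}.$$

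**Standing assumption.** $\phi\ge\frac53(n+1)$, that is, $\kappa\le0.6$.

For $n\ge26$, this follows from HKM's condition $\phi>n[2(n-1)^2+n]/(n+1)^2$.

### 2.1 Equilibrium Characterization

Products of vectors are taken entrywise, and scalars are identified with constant vectors. Let $\langle f,g\rangle=\frac1N\sum_if_ig_i$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\langle1,|f|\rangle$. Then $\|f\|_1\le\|f\|\le\|f\|_\infty$. A bar over a vector denotes its average over the $n$ firms.

Let $s_i=(1+d_i)/N$ be the reach of firm $i$, and let $\eta_i=1-s_i$ be HKM's sparsity coefficient. Put $x_i=N\theta_ie_i$. The Cournot output is $q_i=1+\frac1N\sum_j[(I+G)_{ij}-s_j]x_j$, and profit $q_i^2-\phi e_i^2$ is strictly concave in $e_i$. The first-order conditions are therefore

$$x=A\eta q,\qquad z=\tfrac1N(I+G)x,\qquad X=\langle1,z\rangle=\langle s,x\rangle,\qquad q=1+z-X. \tag{1}$$

Here $z_i$ is the cost reduction of firm $i$. Equilibrium profit is $\pi_i=q_i^2(1-A_i\eta_i^2/N)$. We also write $u=q-1$ and $w=Aq$.

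Welfare is $W=\frac12(\sum_iq_i)^2+\sum_i\pi_i$. Let $W_0$ be its value without R&D. We call $F(G)=[W(G)-W_0]/N$ the *gain from R&D*, and all welfare ratios below refer to this gain. A network is *efficient* if it attains $F^{\max}=\max_GF(G)$.

**Proposition 1 (Equilibrium and welfare).** *For every network, (1) has a unique solution. It satisfies $0\le X\le\kappa/4$, $\sum_iu_i=X$ and $1-\kappa/4\le q_i\le1+\kappa(n/N)^2$. Moreover,*

$$F=\Big(1+\frac1N\Big)X+\frac{X^2}{2N}+\|u\|^2-\frac1N\langle A,\eta^2q^2\rangle. \tag{2}$$

In particular, $0.85\le q_i\le1.6$, $w_i\le1$ and $\langle1,w\rangle\le\kappa$.

### 2.2 The Median Network

**Definition 1 (Median network).** Let $T=\{1,\dots,h\}$ and $B=\{h+1,\dots,n\}$. The *median network* $G^M$ consists of a clique on $T$ and a clique on $B$, with no links between them.

With two equally numerous types, $G^M$ is the PA network. With unequal numbers, it cuts at the median and not at the boundary between types. Let $G^C$ denote the complete network.

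**Proposition 2 (Welfare in the median network).** *For every productivity profile:*

*(i) $F(G^M)$ is strictly increasing in each $A_i$, with the halves re-sorted when necessary.*

*(ii) With $\upsilon=4\kappa/27$,*

$$\frac{F(G^M)}{F^{\max}}\ge\Big(1-\frac4{n^2}\Big)\frac{1-\upsilon}{(1+\upsilon)^2},\qquad \frac{F(G^C)}{F(G^M)}\le\frac6n.$$

*The first bound exceeds $3/4$ when $n\ge14$.*

The crowding-out effect that HKM find for the PA network thus disappears once the cut is held at the median.

## 3 Efficient Networks

A firm's effort is proportional to $1-s_i$, and its results reach a share $s_i$ of the industry. The product peaks at one half, which suggests that each firm should have about $n/2$ partners.

The identity of those partners matters at second order, through two channels. Grouping productive firms together enlarges the firms whose effort responds most to size. It also disperses costs, which moves output toward low-cost producers. The difficulty is that unequal degrees disperse costs too, so irregular networks cannot be set aside in advance.

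### 3.1 Arbitrary Productivity Distributions

Let $y_i=1$ on $T$ and $y_i=-1$ on $B$. Decompose

$$t:=A-\bar A=\delta y+\tilde t,$$

where $\tilde t$ sums to zero on each half. Then $\delta^2$ is the variance of $A$ between the halves, and $V=\frac1n\sum_i\tilde t_i^2$ is its variance within them. Let $v=A-(A_h+A_{h+1})/2$. For $\tau>0$, define

$$D(G)=\frac1{N^2}\sum_{i,j}|G_{ij}-G^M_{ij}|\,\frac{|v_i|}{\tau}\frac{|v_j|}{\tau}\in[0,1].$$

This counts the pairs on which $G$ and $G^M$ disagree, weighting each firm by its distance from the median.

**Theorem 1 (Efficient networks split at the median).** *Fix $\theta_0>0$ and suppose $\theta_0\le\theta_n<1$. Every efficient network satisfies*

$$D(G)=O\Big(\tau+\frac1{n\Delta^2}\Big).$$

*Moreover, with $F_0=\frac{n(n^2+3n+4)}{4N^3}\langle1,A\rangle$,*

$$F^{\max}=F_0+\frac{8-m}{4(4-m)^2}\,\delta^2+\frac{m}{64(4-m)}\,V+O\Big(\tau^3+\frac{\kappa^2}{n}\Big).$$

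*The implied constants depend only on $\theta_0$.*

The term $F_0$ is the return to giving each firm $n/2$ partners. The second term is the return to sorting. The third comes from giving slightly more partners to the stronger members of each half.

**Corollary 1.** *Consider a sequence of economies with $\theta_n\ge\theta_0$, $\tau\to0$ and $n\Delta^2\to\infty$. Suppose the empirical distribution of $|v_i|/\tau$ converges to a law with no atom at zero. Then every efficient network agrees with $G^M$ on all but a vanishing fraction of pairs.*

The condition $\tau\to0$ holds for any spread if $\phi/n\to\infty$. It also holds for any admissible $\phi$ if $\Delta\to0$. Thus even a unimodal productivity distribution calls for two rival blocs.

The proof represents a network by a matrix whose entries are positive on links and negative on missing links. After maximizing over degrees, welfare is bounded by a sum over walks in this matrix, and every coefficient in the sum is positive. The median network makes all walks count positively at once.

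### 3.2 Exact Solutions

The next result does not require $\tau$ to be small.

**Theorem 2 (Exact efficiency).**

*(i) With identical firms, a network is efficient if and only if every firm has exactly $n/2$ partners.*

*(ii) There are absolute constants $n_0,c_0,C>0$ with the following property. Suppose $n\ge n_0$, half of the firms have productivity $1$, and half have productivity $\theta\in(0,1)$. Then $F(G^M)\ge(1-C/n^2)F^{\max}$. If also*

$$\phi\le c_0(1-\theta^2)^2n^2,$$

*then $G^M$ is the unique efficient network.*

Part (i) shows that, under the standing assumption, nothing is lost by restricting the welfare analysis of identical firms to regular networks. Part (ii) shows that the PA premium seen in HKM's simulations becomes global optimality in large industries.

Some upper bound on $\phi$ is necessary. If $\phi\to\infty$ with $n$ and $\theta$ fixed, equations (2) and (4) force every degree to be $n/2$, one more than in $G^M$.

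## 4 Implementation and the Productivity Puzzle

### 4.1 Two Licensed Alliances

HKM suggest group formation as an alternative to pairwise linking. Suppose the regulator licenses two alliances of $n/2$ firms each and leaves membership to the firms. A split is *unblocked* if no $n/2$ firms would all strictly gain by taking one license, with the remaining firms taking the other.

**Proposition 3 (Implementation by licensing).** *For every productivity profile, the median split is the unique unblocked split, up to exchanges of equally productive firms.*

By Proposition 2, welfare under this rule rises with every firm's productivity. Neither channel of the puzzle can operate.

### 4.2 A Cap on Partnerships

A lighter rule only limits each firm to $h-1$ partners. Call a firm *full* if it has that many.

**Definition 2 (Stability under the cap).** A network with all $d_i\le h-1$ is *stable under the cap* if no firm strictly gains by severing a link, and no two unlinked firms can both strictly gain by linking. When two firms link, each of them that is full severs one existing link. Efforts and outputs adjust after every deviation.

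This adapts the pairwise stability of Jackson and Wolinsky (1996) to capacity constraints.

**Theorem 3 (Stable networks under the cap).** *There is an absolute constant $C$ with the following property. Suppose $\theta_n^2\ge C/n$. Put $\varrho=\tau/3+C/n$, and let $b$ be the number of firms with $\theta_h^2-\varrho\le\theta_i^2\le\theta_{h+1}^2+\varrho$.*

*(i) Every network that is stable under the cap differs from $G^M$ on at most $2nb$ pairs.*

*(ii) $G^M$ is stable under the cap if $\theta_h^2-\theta_{h+1}^2+\theta_h^2\delta\ge C/n$.*

Firms rank partners essentially by effort, and effort depends on network position as well as productivity. The proof shows that, among full firms in a stable network, position can offset a difference in squared productivities of at most $\varrho$.

**Corollary 2.** *Suppose half of the firms have productivity $1$ and half have productivity $\theta>0$, with $1-\theta^2\ge2C/n$. If $n$ exceeds an absolute constant, the PA network is the unique stable network under the cap, and welfare is strictly increasing in $\theta$ over this range. If also $\phi\le c_0(1-\theta^2)^2n^2$, this network is the unique efficient network, including among networks that violate the cap.*

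## 5 Conclusion

In the regimes covered by Theorems 1 and 2(ii), efficiency calls for two rival alliances sorted by productivity. Firms have their own reasons to sort, since each prefers partners that do more R&D. A regulator can therefore fix the size of alliances and leave their composition to the firms. This removes the productivity puzzle for all profiles under licensing, and for the two-type economies of Corollary 2 under a cap.

Several questions remain open. We have not treated odd $n$, and the unspecified constants make Theorems 1, 2(ii) and 3 statements about large industries. For general profiles with $\tau$ not small, we have the guarantee of Proposition 2 but no description of the optimum. Theorem 3 also says little when many firms sit at the median.

## Appendix A. Proofs

The results are proved in the order stated, and two supporting lemmas follow. Throughout, $c=h(h+1)/N^2=(1-N^{-2})/4\in[0.24,0.25]$.

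### Proof of Proposition 1

System (1) reads $q=1+Mq$, where

$$M_{ij}=[(I+G)_{ij}-s_j]\,\eta_jA_j/N,\qquad |M_{ij}|\le\kappa/N.$$

The map $q\mapsto1+Mq$ is a contraction in the sup norm.

Suppose $q\ge0$ and $\langle1,q\rangle\le1$. Then $X=\langle As\eta,q\rangle\in[0,\kappa/4]$. The image $q'=1+z-X$ satisfies $q'\ge1-\kappa/4$ and $\sum_iq_i'=n+X\le N$. Also $q_i'\le1+\langle A\eta^2,q\rangle\le1+\kappa(n/N)^2$. This closed set of vectors is therefore invariant, and the fixed point has the stated properties.

Finally, $W=\frac12(n+X)^2+n+2X+N\|u\|^2-\langle A,\eta^2q^2\rangle$, which gives (2). ∎

### Proof of Proposition 2

Take any split into two cliques $C,C'$ of size $h$. Let $A_C$ be the average of $A$ on $C$. Members of $C$ share an output $q_C$ and a cost reduction $cA_Cq_C$. With $g_C=1/(1-cA_C)\in[1,20/17]$, we obtain

$$q_C=(1-X)g_C,\qquad 1-X=\frac{N}{1+h(g_C+g_{C'})}. \tag{3}$$

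In every network, $\langle q,z\rangle=X+\|u\|^2+X^2/N$. In a split, the cost term in (2) equals $e\langle q,z\rangle$, with $e=(h+1)/(hN)\le0.3$. Setting $U=(q_C-q_{C'})/2$, we get

$$F=\Big(1-\frac2{nN}\Big)X+(1-e)\frac nN\Big(U^2+\frac{X^2}{n^2}\Big)+\Big(\frac12-e\Big)\frac{X^2}N.$$

*(i)* We have $|U|<0.09$, $\partial F/\partial X\ge0.9$ and $|\partial F/\partial U|\le0.18$. By (3),

$$\frac{\partial X}{\partial g_C}=\frac hN(1-X)^2\ge0.34(1-X),\qquad \Big|\frac{\partial U}{\partial g_C}\Big|=(1-X)\Big|\frac12-\frac{hU}N\Big|\le0.55(1-X).$$

Hence $F$ is strictly increasing in $A_C$, and by symmetry in $A_{C'}$. Raising one $A_i$ weakly raises both sorted half-averages and strictly raises at least one.

*(ii)* At $G^M$ we have $\langle A,u\rangle=\frac nN(\bar AX/n+\delta U)\ge0$. Thus $X\ge c\langle1,A\rangle$, and

$$F(G^M)\ge\Big(1-\frac2{nN}\Big)c\langle1,A\rangle\ge0.216\langle1,A\rangle.$$

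Now take any network. Let $E=\{i:u_i>0\}$ and $p=|E|/N$. Then

$$\langle1_E,u\rangle\le\langle x,\min(s,p)-sp\rangle\le\langle w,s\eta^2\rangle\le\tfrac4{27}\langle1,w\rangle\le\upsilon.$$

Since $\langle1,w\rangle\le\langle1,A\rangle+\kappa\langle1_E,u\rangle$, it follows that $\langle1,w\rangle\le\langle1,A\rangle/(1-\upsilon)$. Also $\frac1N(I+G)q\le s+\upsilon$, so $\langle q,z\rangle\le\langle w,\eta(s+\upsilon)\rangle$. By (2),

$$F\le\Big\langle w,\ \eta\Big[1+\upsilon+\frac1N-\eta\Big(1+\frac{1+q}N\Big)\Big]\Big\rangle.$$

Maximize each entry over $\eta$, and use $1+q\ge2-\kappa/4\ge2/(1+\upsilon)$. This gives

$$F\le\tfrac14(1+\upsilon)^2(1+N^{-2})\langle1,w\rangle.$$

The first bound follows because $(1-\frac2{nN})\frac{1-N^{-2}}{1+N^{-2}}\ge1-4/n^2$.

For $G^C$ we have $\eta=1/N$, so $F\le(1+\upsilon)\langle1,w\rangle/N\le1.2\langle1,A\rangle/N$. This gives the second bound. ∎

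### Proof of Theorem 1

Let $J$ be the all-ones matrix, write $g^\circ=g-\bar g$ for any vector $g$, and put

$$\sigma_i=\frac{d_i-h}N,\qquad S=\langle w,\sigma^2\rangle,\qquad K=\frac1N\Big(I+G-\frac J2\Big),\qquad \mathcal E=\tau^3+\frac{\kappa^2}n.$$

The matrix $K$ is symmetric with entries $\pm1/(2N)$. Hence $\|Kg\|_\infty\le\frac12\|g\|_1$, and its eigenvalues lie in $[-\frac12,\frac12]$. Also $K1=\sigma+1/N$.

**Step 1: efficient networks are nearly regular.** Direct expansion gives

$$\Big(1+\frac1N\Big)s\eta-\frac{\eta^2}N=\frac{n(n^2+3n+4)}{4N^3}-\sigma^2-\frac2N\Big(\sigma^2+\frac\sigma N\Big). \tag{4}$$

Since $N\sigma_i$ is an integer, $0\le\sigma^2+\sigma/N\le2\sigma^2$. We also have $\|u\|_\infty\le\kappa$, $s\eta=\frac14-\sigma^2+O(1/n)$ and $\langle1,u\rangle=X/N$. Therefore (2) becomes

$$F=F_0-S-S'+\tfrac14\langle t,u\rangle+\|u\|^2+O(\kappa^2/n),\qquad 0\le S'=O(S/n). \tag{5}$$

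Next, $u^\circ=(Kx)^\circ$, $\bar u=X/n$ and $x=(\frac12-\sigma)w+O(\kappa/n)$. Thus, entrywise,

$$u=\Big[\frac m2\sigma+K\Big(\frac{w-m}2-w\sigma\Big)\Big]^\circ+O(\kappa/n). \tag{6}$$

We have $m\|\sigma\|\le\sqrt{\kappa S/0.85}$ and $\|w-m\|\le\tau+\kappa\|u\|$. By Cauchy–Schwarz, $\|w\sigma\|_1\le\sqrt{\kappa S}$. Taking norms in (6),

$$(1-\kappa/4)\|u\|\le\tfrac12(1+0.85^{-1/2})\sqrt{\kappa S}+\tau/4+O(\kappa/n).$$

As $\kappa\le0.6$, this gives $\|u\|\le0.95\sqrt S+\tau+O(\kappa/n)$. By (5),

$$F\le F_0-S/20+O(\tau^2+\kappa^2/n).$$

A regular network of degree $h$ has $S=0$ and $F=F_0+O(\tau^2+\kappa^2/n)$. So for every efficient network, both $S$ and $|F-F_0|$ are $O(\tau^2+\kappa^2/n)$.

If $\tau^2<\kappa^2/n$, this proves the welfare formula, and the bound on $D$ is trivial because $n\Delta^2<1$. From now on, assume $\kappa^2/n\le\tau^2$.

**Step 2: linearization.** Take any network with $S=O(\tau^2)$. Then $\|u\|$, $\|w-m\|$, $\|w\sigma\|$ and $m\|\sigma\|$ are all $O(\tau)$. The vector to which $K$ is applied in (6) equals

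$$\Big(\frac t2+\frac m2u-m\sigma^\circ\Big)+\Big(\frac{\bar A-m}2-m\bar\sigma\Big)+\Big(\frac{(A-m)u}2-(w-m)\sigma\Big).$$

The second term is a constant of size $O(\tau)$, so its image has norm $O(\tau\|\sigma\|+\tau/n)$. The third term has $\|\cdot\|_1$-norm $O(\tau^2+\tau\|\sigma\|)$. Dropping the centering of the $K$-term in (6) costs $O(\tau\|\sigma\|+\tau/n)$, because $\langle1,Kg\rangle=\langle K1,g\rangle$. Consequently $\|u-\hat u\|=O(\tau^2+\tau\|\sigma\|+\kappa/n)$, where

$$\hat u=\Big(I-\frac m2K\Big)^{-1}\Big[\frac12Kt+m\Big(\frac I2-K\Big)\sigma^\circ\Big],\qquad\|\hat u\|=O(\tau).$$

**Step 3: completing the square.** For $|\mu|\le\frac12$, define

$$f(\mu)=\frac{m+(32-4m)\mu+(64-12m)\mu^2}{64(4-m)(1-m\mu^2)},$$

$$\psi(\mu)=\frac{(1-2\mu)(2+(8-m)\mu)}{8(4-m)(1-m\mu^2)},\qquad \Omega(\mu)=\frac{(1-m/4)(1-m\mu^2)}{(1-m\mu/2)^2}\ge0.54.$$

For scalars $t,\sigma$ and $\hat u=[\mu t/2+m(\frac12-\mu)\sigma]/(1-m\mu/2)$, comparing coefficients verifies

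$$\tfrac14t\hat u+\hat u^2-m\sigma^2=f(\mu)t^2-m\,\Omega(\mu)\,[\sigma-\psi(\mu)t]^2.$$

Apply this in an eigenbasis of $K$, and put $\hat\sigma=\psi(K)t$ and $\xi=\sigma^\circ-\hat\sigma$. Since $S=m\|\sigma^\circ\|^2+m\|\bar\sigma\|^2+\langle w-m,\sigma^2\rangle$, equation (5) yields

$$F=F_0+\langle t,f(K)t\rangle-m\langle\xi,\Omega(K)\xi\rangle-m\|\bar\sigma\|^2-\langle w-m,\sigma^2\rangle+O(\mathcal E+\tau^2\|\sigma\|). \tag{7}$$

The Taylor coefficients of $f$ and $\psi$ at zero are uniformly bounded. In particular, $\|\hat\sigma\|_\infty=O(\tau)$. The coefficients $f_k$ of $f$ are all positive, and $f_1\ge1/8$.

**Step 4: upper bound.** The vector $t-v$ is a constant of size $O(\tau)$. So for $k\ge1$,

$$\langle t,K^kt\rangle-\langle v,K^kv\rangle=\langle K(t-v),K^{k-1}(t+v)\rangle=O\big(2^{-k}\tau^2(\|\sigma\|+1/n)\big).$$

Moreover, $\langle v,K^kv\rangle\le2^{-k}\|v\|_1^2$. Since $K_{ij}=y_iy_j(1-2|G_{ij}-G^M_{ij}|)/(2N)$ and $yv=|v|$, the case $k=1$ is exactly

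$$\langle v,Kv\rangle=\tfrac12\|v\|_1^2-\tau^2D(G).$$

Now $\|v\|_1=\frac nN\delta$ and $\|t\|^2=\frac nN(\delta^2+V)$. Summing over $k$,

$$\langle t,f(K)t\rangle\le f(\tfrac12)\delta^2+f(0)V-\tfrac18\tau^2D(G)+O(\mathcal E+\tau^2\|\sigma\|).$$

Let $R=\|\xi\|^2+\|\bar\sigma\|^2$. Entrywise, $m-w\le0.15m$ and $\sigma^2\le3(\xi^2+\bar\sigma^2+\hat\sigma^2)$. Hence

$$-\langle w-m,\sigma^2\rangle\le0.45mR+3\|w-m\|_1\|\hat\sigma\|_\infty^2=0.45mR+O(\tau^3).$$

Also $\|\sigma\|\le\sqrt{2R}+O(\tau)$. The terms involving $R$ thus contribute at most $-0.09mR+O(\tau^2\sqrt R)$. This is at most $O(\tau^4/m)$, which is $O(\tau^3)$ because $\tau/m\le\theta_0^{-2}$. Every efficient network therefore satisfies

$$F(G)\le F_0+f(\tfrac12)\delta^2+f(0)V-\tfrac18\tau^2D(G)+O(\mathcal E). \tag{8}$$

**Step 5: a network attaining the bound.** Start from $G^M$ together with a perfect matching between $T$ and $B$, so that every degree is $h$. Let $\sigma^\dagger=\psi(0)\tilde t$, and note that $\|\sigma^\dagger\|_\infty\le\tau/13$. Make the following changes independently:

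- delete each link within a half with probability $\tau/3$;
- add each absent link $ij$ between the halves with probability $\tau/3+2\sigma_i^\dagger+2\sigma_j^\dagger\in[0,2\tau/3]$.

Since $\sigma^\dagger$ sums to zero on each half, $\sigma_i$ has mean $\sigma_i^\dagger+O(\tau/n)$ and variance $O(\tau/n)$. By Markov's inequality, some realization $G$ satisfies both

$$\|\sigma-\sigma^\dagger\|^2=O(\tau/n),\qquad p:=N^{-2}\sum_{i,j}|G_{ij}-G^M_{ij}|=O(\tau+1/n).$$

This network has $S=O(\tau^2)$, so (7) applies.

The matrix $K^M=yy^\top/(2N)$ associated with $G^M$ annihilates $\tilde t$ and has eigenvalue $n/(2N)$ on $y$. The difference $K-K^M$ has operator norm at most $\sqrt p$. It also satisfies $|\langle g,(K-K^M)g'\rangle|\le p\|g\|_\infty\|g'\|_\infty$. Telescoping $K^k-(K^M)^k$ in the Taylor series, and using $\psi(\frac12)=0$, we get

$$\langle t,f(K)t\rangle=f(\tfrac12)\delta^2+f(0)V+O(\mathcal E),\qquad \|\hat\sigma-\sigma^\dagger\|^2=O(\mathcal E).$$

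Since $\sigma^\dagger$ has mean zero, $mR=O(\mathcal E)$. Furthermore, $\tau^2\|\sigma\|=O(\tau^3+\tau^{5/2}n^{-1/2})=O(\mathcal E)$, and

$$|\langle w-m,\sigma^2\rangle|\le2\|w-m\|_1\|\sigma^\dagger\|_\infty^2+2\|w-m\|_\infty\|\sigma-\sigma^\dagger\|^2=O(\mathcal E).$$

So this network has $F=F_0+f(\frac12)\delta^2+f(0)V+O(\mathcal E)$.

Comparison with (8) gives the welfare formula, since $f(\frac12)$ and $f(0)$ are the stated coefficients. It also gives $D=O(\mathcal E/\tau^2)$ for every efficient network, which is the stated bound. ∎

### Proof of Corollary 1

Fix $\varepsilon>0$. The fraction of pairs on which $G$ and $G^M$ disagree is at most twice the fraction of firms with $|v_i|/\tau<\varepsilon$, plus $O(D(G)/\varepsilon^2)$. Pass to the limit along the sequence, and then let $\varepsilon\to0$. ∎

### Proof of Theorem 2

We use Lemma 1 and its notation.

*(i)* Let $G^*$ be any regular network of degree $h$. All such networks have the same constant equilibrium, and hence the same welfare.

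Put $\nu=(1-X^*)/N\ge0.85/N$. Then $\eta^*=h/N$ and $2\eta^*q^*=1-\nu\ge n/N$. The vectors $g=2q^*-1+\nu$ and $\lambda$ are constant. Since $g\ge q^*$ and $c\ge\eta^{*2}$,

$$(1-c\kappa/N)(\lambda-g)=\frac\kappa N\Big(cg-\frac2N\eta^{*2}q^*\Big)\ge0.$$

Hence $a\ge2q-1+\nu$.

Choose $\varepsilon=0$ and $\gamma=1/\eta^*$. Then

$$\beta=\frac{\kappa}{4c+2\kappa\eta^{*2}}\le\frac{0.6}{1.3-0.6/N-0.7/N^2}\le\frac6{13}\cdot\frac Nn.$$

By Proposition 1 and $(n/N)^2\ge0.64$, we have $\beta q_i<n/N$ and $\beta q_i<a_i$.

The Laplacian term in (10) vanishes because $\lambda-\gamma x^*$ is constant. With $k_i=d_i-h$, we obtain

$$F-F^*\le\frac1{N^3}\sum_iw_i\big[-a_ik_i(k_i+1)+(1-\nu)k_i+\beta q_ik_i^2\big].$$

If $k_i\le-1$, the bracket is at most $|k_i|(\beta q_i-1+\nu)<0$. If $k_i\ge1$, it is at most

$$k_i(-2a_i+1-\nu+\beta q_i)\le k_i(-0.4+0.85\beta-3\nu)<0.$$

So $F<F^*$ unless every $k_i$ is zero.

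*(ii)* Take $G^*=G^M$. Write $A=\bar A+\delta y$, $q^*=\bar q+Uy$ and $\lambda=\bar\lambda+\Lambda y$. Here $\delta=\tau/2\le0.3$, and both $\bar q$ and $\bar\lambda$ equal $1+O(1/n)$. The $y$-components of (1) and (9) are

$$U=c(\bar AU+\delta\bar q),\qquad \Lambda=2U+c(\bar A\Lambda+\delta\bar\lambda)-\frac{2\eta^*}{Ns^*}U.$$

Uniformly in $\theta$ and $\phi$, it follows that

$$\frac U\delta=\frac1{4-\bar A}+O(1/n),\qquad \frac\Lambda U=1+\frac8{4-\bar A}+O(1/n).$$

Consequently,

$$a=2q-1+(\Lambda-2U)y+O(1/n),\qquad|\Lambda-2U|\le0.12+O(1/n).$$

The $y$-component of $x^*$ is $U/s^*$. So $\lambda-\gamma_0x^*$ is constant for

$$\gamma_0=\frac{s^*\Lambda}U=\frac12+\frac4{4-\bar A}+O(1/n).$$

Apply Lemma 1 with $\gamma=\gamma_0-\varepsilon$. In the limit $\varepsilon=0$, $n=\infty$, we have $\gamma\in[\frac32,2]$, each $\Gamma_i$ is bounded away from zero, and

$$\beta_i=\frac{A_i(1-A_i/2)}{4(\gamma-1)/\gamma^2-A_i^2/4}\le\frac{0.42}{8/9-0.09}<0.53.$$

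In that limit, $a_i-\beta_iq_i\ge1.47\cdot0.85-1.12>0.12$. The parameters range over a compact set. We can therefore fix absolute constants $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$, every $\Gamma_i$ is positive and

$$a-\beta q-\varepsilon\ge0.1,\qquad 0<a+2\eta^*q^*\le4.$$

Since $0\preceq L\preceq I$ and $x-x^*=\eta^*Ar-w\zeta$, polarization gives

$$\langle x^*,Lx\rangle\ge\tfrac12\langle x^*,Lx^*\rangle-\tfrac12\|x-x^*\|^2\ge\tfrac12\langle x^*,Lx^*\rangle-\|r\|^2-\langle w,\zeta^2\rangle.$$

Substitute this in (10), using $\chi=\zeta^2-\zeta/N$ and writing $\zeta^+=\max(\zeta,0)$:

$$F-F^*\le-0.1\langle w,\zeta^2\rangle+\frac4N\langle w,\zeta^+\rangle-\frac\varepsilon2\langle x^*,Lx^*\rangle.$$

The right side is at most $40\kappa/N^2$, while $F^*\ge0.216\langle1,A\rangle\ge0.08\kappa$. This proves the first claim.

For the second claim, let $E$ be the number of links of $G$ between the types. Each $N\zeta_i^+$ is at most the number of such links at firm $i$. Therefore $\frac4N\langle w,\zeta^+\rangle\le13\kappa E/N^3$.

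The two values of $x^*$ differ by at least $\tau/2$, because $\eta^*>\frac12$ and $q_T^*\ge\max(1,q_B^*)$. So $\langle x^*,Lx^*\rangle\ge E\tau^2/(4N^2)$, and

$$F-F^*\le-0.1\langle w,\zeta^2\rangle-\frac E{N^2}\Big(\frac{\varepsilon\tau^2}8-\frac{13\kappa}N\Big).$$

With $c_0=\varepsilon/104$, the hypothesis on $\phi$ makes the last parenthesis positive. Then $F<F^*$ unless $E=0$ and $\zeta=0$, which means $G=G^M$. ∎

### Proof of Proposition 3

Across splits, $A_C+A_{C'}$ is fixed and degrees do not change. By (3), a firm's profit is strictly increasing in the average $A_C$ of its own alliance. The set $T$ maximizes this average, so it blocks every split in which neither alliance attains the maximum.

At the median split, no member of $T$ can strictly gain. The only set of $h$ firms avoiding $T$ is $B$, whose deviation changes nothing. ∎

### Proof of Theorem 3

Let $C_0$ be the constant in Lemma 2, and put $\omega=C_0\kappa/n$ and $C=6C_0$. Write $s^*=h/N$ and $\eta^*=1-s^*$. Under the cap, $x_i\ge0.42A_i>\omega$.

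By Lemma 2, no firm gains by merely severing a link. A firm that is not full gains from any new link. A full firm gains by replacing partner $k$ with $j$ if $x_j>x_k+\omega$, and loses if $x_j<x_k-\omega$.

*(i)* Fix a stable network. Any two firms that are not full must be linked.

**Step 1: firms that are not full.** Suppose $i$ is not full, and let $R$ be the set of other firms not linked to it. Then $|R|\ge h+1$. Every $j\in R$ is full, and all its partners $k$ have $x_k\ge x_i-\omega$, since otherwise $i$ and $j$ would link.

Each $j\in R$ has more partners than $i$, so it is itself the partner of some member of $R$. Hence $x_j\ge x_i-\omega$ for all $j\in R$. Since $R$ meets $B$, we have $x_i\le x_j+\omega$ for some full $j\in B$.

**Step 2: effort tracks productivity.** Let $q^-=1-X+s^*x_{\min}$ and $q^+=1-X+s^*x_{\max}$. A full firm has $x_i\le\eta^*A_iq^+$.

We have $x_{\min}\le\bar x\le\kappa<1-X$, so $(1-s)(1-X+sx_{\min})$ is decreasing in $s\ge0$. Thus every firm has $x_i\ge\nu A_i$, where $\nu=\eta^*q^-\ge0.42$.

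Step 1 gives $x_{\max}\le\eta^*\kappa q^++\omega$. Therefore

$$q^+-q^-\le c\,[\kappa(q^+-q^-)+\tau q^-]+\omega/2,$$

and $q^+/q^-\le1+\tau/3+\omega$. Since $\kappa\varrho=\kappa\tau/3+6\omega$, every full firm satisfies

$$x_i\le\nu(A_i+\kappa\varrho)-2\omega.$$

Call $i$ a *leader* if $\theta_i^2>\theta_{h+1}^2+\varrho$, and a *laggard* if $\theta_i^2<\theta_h^2-\varrho$. Leaders lie in $T$, laggards lie in $B$, and exactly $b$ firms are neither. The bounds above, together with Step 1, imply:

- (a) the value of $x$ at any leader exceeds its value at any firm in $B$ by more than $\omega$;
- (b) the value of $x$ at any firm in $T$ exceeds its value at any full laggard by more than $\omega$.

**Step 3: counting.** A firm in $T$ that lacks a link within $T$ either is not full or has a partner in $B$. By (a), it accepts any leader to which it is not linked. So the leaders form a clique.

No leader is linked to a full laggard. Otherwise it would lack a link to some $j\in T$, it would gain by switching to $j$ by (b), and $j$ would accept.

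There are at least $h-b$ leaders. Each therefore has at most $b$ partners that are not leaders, which allows at most $hb$ links between leaders and laggards.

A full laggard has $h-1$ partners among at most $h+b-1$ other non-leaders, so it misses at most $b$ laggards. Every missing link has a full endpoint. Hence at most $hb$ links among laggards are missing.

At most $nb$ pairs involve the remaining firms. The total is at most $2nb$.

*(ii)* At $G^M$, a new link requires a firm in $T$ to replace some $k\in T$ with some $j\in B$. By (1), $q_T-q_B\ge2c\delta$. Hence

$$x_k-x_j\ge\tfrac12\big[0.85(A_h-A_{h+1})+0.48A_h\delta\big]>\omega,$$

and that firm strictly loses. ∎

### Proof of Corollary 2

If $\theta^2\ge C/n$, apply Theorem 3. Here $\varrho\le\Delta/5+\Delta/2<\Delta$, so $b=0$.

Otherwise, for large $n$, we have $\theta^2\le1/5$. Under the cap, $x_i\ge0.42\kappa$ on $T$ and $x_i\le0.32\kappa$ on $B$, and this gap exceeds $\omega$. Two unlinked high types would then link, so in a stable network $T$ is a clique of full firms.

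Lemma 2, applied with $\hat A$ equal to the common value of $A$, shows that adding a link within a type benefits both ends. So $B$ is also a clique. The same comparisons show that $G^M$ is stable.

The remaining claims follow from Proposition 2(i) and Theorem 2(ii). ∎

### Lemmas

Let $G^*$ be regular of degree $h-1$ or $h$, and suppose linked firms have equal values of $x^*$. Stars denote equilibrium values at $G^*$, so $z^*=cAq^*$.

Define $Pf=f-\langle1,f\rangle$, a symmetric operator of norm one, and $g=1+(1-X^*)/N+2u^*$. Since $c\kappa<1$, there is a unique $\lambda$ with

$$\lambda=g+P\Big(cA\lambda-\frac2N\eta^{*2}Aq^*\Big). \tag{9}$$

For an arbitrary network $G$, define

$$r=q-q^*,\qquad \zeta=s-s^*,\qquad \chi=\zeta^2-(\eta^*-s^*)\zeta,\qquad a=\lambda+2r.$$

Let $(Lf)_i=\frac1N\sum_jG_{ij}(f_i-f_j)$. The eigenvalues of a graph Laplacian lie in $[0,n]$, so $0\preceq L\preceq I$.

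**Lemma 1 (Global welfare comparison).** *Let $\gamma>0$ and $0\le\varepsilon\le\frac12$. Suppose that, for every $i$,*

$$\Gamma_i:=\gamma-\frac{(1-\gamma\eta^*A_i/2)^2}{1-A_i/2-\varepsilon}>0,$$

*and put $\beta_i=\gamma^2A_i/(4\Gamma_i)$. Then every network satisfies*

$$F-F^*\le\Big\langle w,\,-a\chi+\frac{2\eta^*}Nq^*\zeta+\beta q\zeta^2\Big\rangle-\langle\lambda-\gamma x^*,Lx\rangle-\varepsilon\|r\|^2. \tag{10}$$

*Proof.* Put $\ell=Lx$, $p=z-z^*$ and $\xi=X-X^*=\langle1,p\rangle$. Since $z=sx-\ell$ and $s\eta=c-\chi$,

$$p=cAr-w\chi-\ell,\qquad r=Pp,\qquad x-x^*=\eta^*Ar-w\zeta.$$

The cost term in (2) is $\frac1N\langle x,x/A\rangle$, which is convex in $x$. Bound it below by its tangent at $x^*$, and expand the other terms exactly:

$$F-F^*\le\langle g,p\rangle-\frac{2\eta^*}N\langle q^*,x-x^*\rangle+\|r\|^2+\frac{\xi^2}{2N}.$$

By (9) and the symmetry of $P$,

$$\langle g,p\rangle-\frac2N\eta^{*2}\langle Aq^*,r\rangle=\langle\lambda,p-cAr\rangle=-\langle\lambda,w\chi+\ell\rangle.$$

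Since $\langle r,p\rangle=\|r\|^2+\xi^2/N$ and $c\le\frac14$,

$$\|r\|^2+\frac{\xi^2}{2N}\le2\langle r,p\rangle-\|r\|^2\le-\langle1-A/2,r^2\rangle-2\langle r,w\chi+\ell\rangle.$$

Finally, $L^2\preceq L$ gives

$$0\le\gamma\big[\langle x^*,\ell\rangle+\langle\eta^*Ar-w\zeta,\ell\rangle-\|\ell\|^2\big].$$

Combining the last four displays yields (10) with $\langle w,\beta q\zeta^2\rangle$ replaced by $\langle1,Q\rangle$, where

$$Q=-\gamma\ell^2-(1-A/2-\varepsilon)r^2-(2-\gamma\eta^*A)r\ell-\gamma w\zeta\ell.$$

Maximizing each entry first over $r_i$ and then over $\ell_i$ gives

$$Q_i\le-\Gamma_i\ell_i^2-\gamma w_i\zeta_i\ell_i\le\beta_iq_iw_i\zeta_i^2.\qquad∎$$

**Lemma 2 (Local changes).** *There is an absolute constant $C_0$ with the following property. Let $G'$ differ from $G$ in at most three links, and let $\hat A$ be the largest $A_j$ among their endpoints. For an endpoint $i$, put $Z_i=\sum_j(G'_{ij}-G_{ij})x_j$, with $x$ evaluated at $G$. If $|Z_i|>C_0\hat A/n$, then $\pi_i(G')-\pi_i(G)$ has the sign of $Z_i$.*

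*Proof.* Let $M$ and $M'$ be the matrices from the proof of Proposition 1. They differ only in the columns of the endpoints, of which there are at most six. In those columns,

$$M'_{ij}-M_{ij}=(G'_{ij}-G_{ij})\eta_jA_j/N+O(\hat A/n^2).$$

Thus $[(M'-M)q]_i=Z_i/N+O(\hat A/n^2)$ for every firm, with $Z_i=0$ away from the endpoints. The absolute values of these entries sum to $O(\hat A/n)$.

Now $q'-q=M'(q'-q)+(M'-M)q$ and $|M'_{ij}|\le0.6/N$. It follows first that $\sum_j|q'_j-q_j|=O(\hat A/n)$, and then that

$$q_i'-q_i=Z_i/N+O(\hat A/n^2).$$

In $\sqrt{\pi_i}=q_i(1-A_i\eta_i^2/N)^{1/2}$, the second factor lies in $[0.9,1]$ and changes by $O(\hat A/n^2)$. The claim follows. ∎
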